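# The Price of Deletions for Triangle Counting in Graph Streams, With and Without Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory edge deletions add to one-pass triangle counting. Consider streams of at most $L$ updates whose final graph has at least $T$ triangles, with no vertex in more than $\log L$ of them. Without deletions, $\tilde O(L/T)$ bits suffice for an accurate estimate. We prove that with deletions a $(1\pm\frac14)$-estimate needs $\tilde\Omega(\min\{L/T^{2/3},(L/T)^{3/2}\})$ bits. This holds even if the graph is simple at all times, only $o(L)$ updates are deletions, and a *predictor* reveals every insertion in advance. It gives a negative answer to the question of Jayaram and Kallaugher of whether their optimal insertion-only bound extends to streams of linear length.

For $T\le L^{3/5}$ the bound matches a known linear sketch. More generally, if the insertions close at most $C\ge L$ triangles in total, the optimal memory is $\tilde\Theta(\min\{C/T,L/T^{2/3}\})$ whenever $T\le L^{3/5}$ or $C\le L^{3/2}/\sqrt T$. Outside this range a gap remains. There we give algorithms with memory $\tilde O((L/T)^2)$, and $\tilde O((L/T)^{8/5})$ with the predictor.

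## 1 Introduction

Estimating the number of triangles is one of the basic tasks on a graph stream. Real graphs lose edges as well as gain them, so practical algorithms usually have a *fully dynamic* version. Examples are Trièst [2], ThinkD [3], waiting room sampling [4], and the algorithm Tonic of Boldrin and Vandin [1], which also uses a predictor trained on an earlier snapshot.

These methods adapt their sample to the stream and count a triangle when its last edge arrives. On insertion-only streams this pays off. For a graph with $m$ edges and $T$ well-spread triangles, $\tilde O(m/T)$ bits suffice [6], while linear sketches need $\Omega(m/T^{2/3})$ bits [8].

Whether the advantage survives deletions has been unclear. The general reductions from streaming algorithms to linear sketches use long streams and multigraphs, whereas real streams are simple and their length is comparable to the size of the graph. Under such restrictions, adaptive sampling can be exponentially better than sketching [9]. Jayaram and Kallaugher [6] asked whether their algorithm can be made to handle deletions when the stream has length $O(m)$, or whether the complexity lies somewhere between the two models.

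*Contributions.* We show that the advantage does not survive, and that predicting the insertions does not restore it. The bounds below are for constant accuracy, streams of at most $L$ updates, and final graphs in which no vertex lies in more than $\log L$ triangles.

- We prove that every one-pass algorithm needs $\tilde\Omega(\min\{L/T^{2/3},(L/T)^{3/2}\})$ bits (Theorem 1). The hard streams have length $(1+o(1))m$, and all their insertions are known in advance. For instance, at $T=m^{3/5}$ a vanishing fraction of deletions raises the memory from about $m^{2/5}$ to about $m^{3/5}$.
- We identify the parameter that governs the cost: the total number $C$ of triangles closed by insertions, including those destroyed later. For $C\ge L$, our bounds match up to polylogarithmic factors whenever $T\le L^{3/5}$ or $C\le L^{3/2}/\sqrt T$ (Corollary 4). In particular, for $T\le L^{3/5}$ and unrestricted $C$, no algorithm improves on a linear sketch by more than such factors.
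- For the remaining range we give an algorithm with memory $\tilde O((L/T)^2)$ (Theorem 2). We also give one with memory $\tilde O((L/T)^{8/5})$ that uses a predictor of the inserted edges (Theorem 3). We do not close the gap to the exponent $3/2$.

## 2 Related Works

For insertion-only streams, Jayaram and Kallaugher [6] gave an algorithm with memory $\tilde O(\frac mT(\Delta_E+\sqrt{\Delta_V}))$, where $\Delta_E$ and $\Delta_V$ bound the number of triangles on an edge and on a vertex. This matches lower bounds of Braverman et al. [10] and of Kallaugher and Price [7]. For linear sketches the optimal bound has an additional term $m/T^{2/3}$ [7, 8]. Predictions of heavy edges were introduced by Chen et al. [5] and made practical in [1].

Li et al. [11] and Ai et al. [12] reduced turnstile algorithms to linear sketches on extremely long streams. Jiang et al. [13] recently did so for polynomial length. No such reduction holds for linear length: Kallaugher and Price [9], building on [15], count triangles in final graphs of maximum degree $d$ with $O(d^3L^2T^{-2}\log n)$ bits, for constant accuracy. Our Theorem 2 adapts their approach to graphs of unbounded degree. We are not aware of an earlier lower bound that separates linear-length streams from insertion-only streams for this problem.

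Our lower bound borrows three ideas. Triangles are encoded by parities of signs, as in [8]. Deletions reveal part of a random matrix and leave a random submatrix hidden, as in the matching lower bound of Dark and Konrad [14]. The amount hidden is itself random, as in the pinning lemma of Montanari [16]. The new ingredients are a way to hide a constant fraction of the edges without creating triangles, and a second-moment analysis that remains sharp on sparse graphs.

## 3 Preliminaries

A *fully dynamic stream* is a sequence of edge insertions and deletions, starting from the empty graph. Only absent edges are inserted and only present edges are deleted. We write $G$ for the final graph and $T(G)$ for its number of triangles. An insertion *closes* every triangle that it creates.

An *$(L,T,C,\Delta)$-stream* satisfies the following:

- it has at most $L$ updates, on the vertex set $[2L]$;
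- its insertions close at most $C$ triangles in total;
- $T(G)\ge T$, and every vertex lies in at most $\Delta$ triangles of $G$.

Taking $C=L^2$ imposes no restriction. An algorithm knows the four parameters and makes one pass. It is *$\varepsilon$-accurate* if on every such stream it outputs $(1\pm\varepsilon)T(G)$ with probability at least $2/3$. Memory is a worst-case number of bits, and we do not bound running time. Logarithms are natural, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log L$.

### 3.1 Predictor

An *insertion predictor* gives free access to a graph $\Gamma$ with at most $L$ edges that contains every edge ever inserted. It says nothing about deletions. In our hard streams, $\Gamma$ is a fixed graph that is inserted in full before any deletion. The lower bound therefore covers every predictor computed from that first snapshot, including its exact degrees and edge heaviness.

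### 3.2 Linear Sketch

We use one published algorithm.

**Fact** (Kallaugher and Price [7]). *For constant $\varepsilon$, a linear sketch of $\tilde O\big(m(T^{-2/3}+\sqrt{\Delta_V}/T+\Delta_E/T)\big)$ bits gives a $(1\pm\varepsilon)$-estimate, with probability at least $2/3$, for graphs with at most $m$ edges and at least $T$ triangles.*

A linear sketch depends only on the final graph. Hence $\tilde O(L/T^{2/3}+L\Delta/T)$ bits suffice on $(L,T,C,\Delta)$-streams.

## 4 A Lower Bound for Streams with Deletions

**Theorem 1.** *Let $L$ be sufficiently large and $\Delta\ge\log L$. Every $\frac14$-accurate algorithm for $(L,T,C,\Delta)$-streams uses*
$$\Omega\left(\frac{1}{\log^8L}\,\min\left\{\frac CT,\ \frac{L}{T^{2/3}},\ \Big(\frac LT\Big)^{3/2}\right\}\right)$$
*bits. This holds even with an insertion predictor, and even for streams that first insert a fixed graph with $(1-o(1))L$ edges and then delete $o(L)$ of them.*

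This section describes the hard streams and states the steps of the analysis. All proofs are in Appendix B.

### 4.1 The Hard Streams

Fix a large number $s$ and an integer $t$ with $\log^4s\le t\le s/\log s$. We will plant $t$ triangles and force a memory of $\Omega(s/\log s)$ bits. Asymptotic notation in this section refers to $s\to\infty$, uniformly in $t$. Let $n=\lceil s^{2/3}t^{1/3}\rceil$.

**Lemma 1.** *There is a tripartite graph $H$, with parts $V_1,V_2,V_3$ of size $n$, edge set $E$ and triangle set $\mathcal T$, such that:*

1. *$|E|=O(st^{2/3})$ and $|\mathcal T|=\Theta(st)$. Each edge is in at most $h_E=O(t^{1/3})$ triangles, and each vertex is in at most $h_V=O(st/n)$ triangles.*
2. *If $B\ge1$ and $\theta\in[0,1]^E$ has $\sum_e\theta_e\le B$, then $\sum_{\tau\in\mathcal T}\prod_{e\in\tau}\theta_e=O(B\log s+B^{3/2}/\sqrt s)$.*

Put $\gamma=t/|\mathcal T|$. Since $t\le n$,
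$$\gamma=\Theta(1/s),\qquad \gamma h_E=O(t^{1/3}/s),\qquad \gamma h_V=O(1).\tag{1}$$
Let $E_1,E_2,E_3$ be the edges between $V_1,V_2$, between $V_1,V_3$, and between $V_2,V_3$, respectively. We make three independent random choices.

*Signs.* Every edge gets an independent uniform sign $X_e\in\{\pm1\}$. We write $X^j$ for the signs on $E_j$.

*Colors.* Draw $p$ uniformly from $[\frac14,\frac12]$. Then color the vertices independently according to the following table.

| Part | First | If still uncolored |
|---|---|---|
| $V_1$ | color 1 with probability $1/2$ | color 2 with probability $1/2$ |
| $V_2$ | color 1 with probability $1/2$ | color 3 with probability $p$ |
| $V_3$ | color 2 with probability $1/2$ | color 3 with probability $p$ |

Let $U_j$ be the set of vertices of color $j$. Uncolored vertices are *free*. An edge or a triangle is free if all its vertices are.

*Planted triangles.* Draw $\tau_1,\dots,\tau_t$ independently and uniformly from $\mathcal T$.

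An edge of $E_j$ is *kept* if one endpoint has color $j$ and the other has color $j$ or is free. The edges of free planted triangles are also kept. A vertex of color $j$ has kept edges only in $E_j$, so it lies in no triangle of kept edges.

Now replace each vertex $v$ by two copies $v^{+1},v^{-1}$. For an edge $uv$ and a sign $x$, let $M(uv,x)=\{u^av^{ax}:a=\pm1\}$. The stream has five phases.

- **Phase 0.** Insert $M(e,1)\cup M(e,-1)$ for every $e\in E$. This is the graph $\Gamma$.
- **Phases $j=1,2,3$.** Delete $M(e,-X_e)$ for every $e\in E_j$.
- **Phase 4.** Delete $M(e,X_e)$ for every edge $e$ that is not kept.

Edges are processed in a fixed order. The stream has $O(st^{2/3})$ updates and closes $O(st)$ triangles. A triangle of kept edges yields two triangles of $G$ if the product of its signs is $1$, and none otherwise.

### 4.2 Analysis

#### 4.2.1 The Two Cases

Let $Y_\tau=\prod_{e\in\tau}X_e$ if $\tau$ is free, and $Y_\tau=0$ otherwise. The symbols $\Pr$ and $\mathbb E$ always refer to the independent choices above. For $|\delta|\le\frac12$, define a measure $\mu_\delta$ by
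$$\mu_\delta(F)=\mathbb E[F\,W_\delta],\qquad W_\delta=\prod_{i=1}^t(1+\delta Y_{\tau_i}).$$
Fix the signs and colors. Then $W_\delta$ has mean $\rho^t$, where
$$\rho=1+\frac{\delta}{|\mathcal T|}\sum_\tau Y_\tau\ \ge\ \frac12 .$$
After dividing by $\rho^t$, the $\tau_i$ are independent with law
$$Q(\tau)=\frac{1+\delta Y_\tau}{\rho|\mathcal T|}\le\frac3{|\mathcal T|}.\tag{2}$$

**Lemma 2.** *We have $\mathbb E\rho^{2t}\le1+o(1)$. Consequently $\mu_\delta$ has total mass $1+o(1)$, and an event of probability $\kappa$ that is determined by the signs and colors has $\mu_\delta$-measure at most $2\sqrt\kappa$.*

**Lemma 3.** *Let $a$ be the number of indices $i$ for which $\tau_i$ is free. Outside a set of $\mu_\delta$-measure $o(1)$, we have $T(G)=(1+\delta+o(1))a\ge t/200$, and no vertex lies in more than $\log s$ triangles of $G$.*

An accurate algorithm must therefore distinguish $\delta=\frac12$ from $\delta=-\frac12$.

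#### 4.2.2 What the Memory Reveals

Fix a deterministic algorithm with $S\le\eta s/\log s$ bits, where $\eta>0$ is a small constant. Hidden constants do not depend on $\eta$.

Let $\sigma_j$ be the state after Phase $j$. Given $\sigma_1,\sigma_2,\sigma_3$, the vectors $X^1,X^2,X^3$ are independent. Indeed, $X^j$ is then uniform among the sign vectors that lead from $\sigma_{j-1}$ to $\sigma_j$.

For $e\in E_j$, let $R_e$ be the set of edges of $E_j$ with both endpoints in $U_j\cup e$. Define
$$b_e=\mathbb E\big[X_e\ \big|\ \sigma_{j-1},\sigma_j,U_j,\ (X_f)_{f\in E_j\setminus R_e}\big].$$
If $e$ belongs to a free planted triangle, then all of $R_e$ is kept, so Phase 4 reveals none of its signs. Thus $b_e$ measures what can be known about $X_e$ at the end. Put $\beta_\tau=\prod_{e\in\tau}b_e$ if $\tau$ is free, and $\beta_\tau=0$ otherwise.

**Lemma 4.** *Let $X$ be independent uniform signs on the edges of a graph, and let $\sigma=\sigma(X)$ take at most $2^S$ values. Let $U$ contain each vertex of a set $A$ independently, with probability at least $\frac14$, and be independent of $X$. For an edge $e\subseteq A$, let $b_e$ be the conditional mean of $X_e$ given $\sigma$, $U$, and the signs of the edges not contained in $U\cup e$. Then $\sum_{e\subseteq A}\mathbb E\,b_e^2\le32S$.*

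So the algorithm knows about $O(S)$ edges. By Lemma 1 these span few triangles, and are unlikely to contain a planted one. However, all planted triangles are biased in the same direction, so many weak pieces of evidence could add up. The second estimate in the next lemma rules this out.

**Lemma 5.** *There is an event $\mathcal E$, determined by $\omega=(\sigma_1,\sigma_2,U_1,U_2)$, with $\Pr[\mathcal E]\ge1-64\sqrt\eta$, on which*
$$\gamma\,\mathbb E\Big[\sum_\tau\beta_\tau^2\,\Big|\,\omega\Big]=O(\sqrt\eta)\qquad\text{and}\qquad\gamma^2\,\mathbb E\Big[\Big(\sum_\tau\beta_\tau\Big)^2\,\Big|\,\omega\Big]=O(\sqrt\eta).$$

#### 4.2.3 Indistinguishability

**Proposition 6.** *Let $F\in[0,1]$ be a function of $\sigma_3$, the colors, the planted triangles, and the signs of the edges that are not kept. Then*
$$|\mu_{1/2}(F)-\mu_{-1/2}(F)|=O(\eta^{1/4})+o(1).$$

The output of the algorithm is a function of these data. Theorem 1 follows by choosing $s$ and $t$ and taking disjoint copies of the stream.

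## 5 Counting Triangles with Deletions

### 5.1 Without a Predictor

Algorithm 1 samples vertices and stores their edges. It keeps a record of a triangle closed opposite a sampled vertex for as long as that triangle exists.

> **Algorithm 1.** Sample each vertex with probability $\pi=\min\{1,10\Delta/(\varepsilon^2T)\}$, using a pairwise independent hash function.
>
> 1. On insertion of $uv$: for every sampled $w$ with $wu$ and $wv$ stored, record the triangle $uvw$. Then store $uv$ if $u$ or $v$ is sampled.
> 2. On deletion of $uv$: discard $uv$ and every recorded triangle that contains it.
> 3. At the end, return the number of records divided by $\pi$.

**Theorem 2.** *Algorithm 1, aborted if it exceeds its memory bound, is $\varepsilon$-accurate with $O\big((1+\pi L+\min\{\pi C,(\pi L)^2\})\log L\big)$ bits.*

### 5.2 With an Insertion Predictor

Algorithm 1 is expensive when many edges lie in many triangles of $\Gamma$. A predictor lets us exploit exactly this situation, because the triangles on such an edge can share its cost. Put
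$$K=\lceil4\Delta L/(\varepsilon T)\rceil,\qquad D=\lceil K^{3/5}\rceil,\qquad J=c_0\Delta/\varepsilon^2,$$
where $c_0$ is a large constant.

Let $\Gamma'$ be $\Gamma$ without its vertices of degree above $K$. An edge of $\Gamma'$ is *heavy* if its endpoints have at least $D$ common neighbors in $\Gamma'$. The first $D$ of these are its *guides*. A triangle of $\Gamma'$ is heavy if it has a heavy edge, and *light* otherwise. The first heavy edge of a heavy triangle is its *base*, and the opposite vertex is its *apex*.

> **Algorithm 2.** Draw independent vertex samples $A_0,A_1,A_2,A_3$, each $4$-wise independent, at rates
> $$\pi_0=J/T,\qquad \pi_1=K^{-1/5},\qquad \pi_2=K^{-3/5},\qquad \pi_3=JK/(DT).$$
> Store the following edges of $\Gamma'$ while they are present:
>
> 1. the edges of light triangles whose smallest vertex is in $A_0$;
> 2. the heavy edges with both endpoints in $A_1$ and a guide in $A_3$;
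> 3. the edges $xz$ with $x\in A_1$, $z\in A_2$, and $x$ adjacent in $\Gamma'$ to a vertex of $A_3$.
>
> At the end, return the total weight of the stored triangles. A light triangle whose smallest vertex is in $A_0$ has weight $1/\pi_0$. A heavy triangle with both base endpoints in $A_1$ and apex in $A_2$ has weight $Kj/(\pi_3D)$, where $j$ is the number of guides of its base in $A_3$. All other triangles have weight $0$.

**Theorem 3.** *If $T\ge JK$, then Algorithm 2, aborted if it exceeds its memory bound, is $\varepsilon$-accurate with $O(JK^{8/5}\log L)$ bits.*

### 5.3 Comparison with the Lower Bound

**Corollary 4.** *Let $\varepsilon\le\frac14$ be constant, $\log L\le\Delta\le\log^{O(1)}L$, and $T\le L\le C$.*

1. *If $T\le L^{3/5}$ or $C\le L^{3/2}/\sqrt T$, the optimal memory is $\tilde\Theta(\min\{C/T,L/T^{2/3}\})$, with or without an insertion predictor.*
2. *Otherwise it is $\tilde\Omega((L/T)^{3/2})$. It is $\tilde O((L/T)^2)$ without a predictor and $\tilde O((L/T)^{8/5})$ with one.*

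For unrestricted $C$ and $T=L^x$ with $\frac34<x<1$, the complexity is thus polynomially above the insertion-only bound and polynomially below the linear sketching bound. For $0<x\le\frac35$ it equals the linear sketching bound, up to polylogarithmic factors.

## 6 Conclusion

We showed that deletions make triangle counting polynomially harder, even on simple streams of linear length whose insertions are perfectly predicted. For well-spread triangles, we determined the optimal memory except when both $T>L^{3/5}$ and $C>L^{3/2}/\sqrt T$. The exact exponent of $L/T$ in that range remains open. Our results also suggest a direction for the design of predictors: to recover insertion-only efficiency in the worst case, a predictor must say something about which edges will survive.

## Appendix A: Notation and Symbols

| Symbol | Meaning |
|---|---|
| $L,T,C,\Delta$ | bounds on updates, final triangles, closed triangles, and final triangles per vertex |
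| $s,t$ | memory scale and number of planted triangles |
| $H,E,\mathcal T$ | base graph, its edges and its triangles |
| $h_E,h_V$ | maximum number of triangles of $H$ on an edge and on a vertex |
| $\gamma$ | $t$ divided by the number of triangles of $H$ |
| $X_e,U_j,\sigma_j$ | signs, color classes and memory states |
| $b_e,\beta_\tau$ | conditional bias of an edge and of a triangle |
| $\mu_\delta,\rho,Q$ | tilted measure, its normalizer per triangle, and the law of a planted triangle |

## Appendix B: Proofs

### B.1 The Base Graph

*Proof of Lemma 1.* Join each pair of vertices in different parts independently with probability $q=s^{-1/3}$. We have $nq^2\ge t^{1/3}\ge\log^{4/3}s$. By Chernoff bounds, with probability $1-o(1)$ every vertex has $\Theta(nq)$ neighbors in each other part, and every pair from different parts has $\Theta(nq^2)$ common neighbors. This gives item 1.

Let $\ell=\log(3n)$. A binomial variable exceeds $k$ with probability at most $2^{-k}$ when $k$ is at least six times its mean. By a union bound, with probability $1-o(1)$,
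$$\text{every set of $u$ vertices spans at most }3qu^2+6\ell u\text{ edges.}\tag{3}$$
Fix a graph with all these properties.

We first bound the triangles in a set of $f\ge1$ edges, using an ordering argument in the style of [17]. Let $\alpha$ be the degeneracy of this set. It has a subgraph of minimum degree $\alpha$, say on $u$ vertices. Then $u\le2f/\alpha$, and (3) gives $\alpha\le6qu+12\ell$. Hence $\alpha\le12\ell+\sqrt{12qf}$.

Order the vertices so that each $v$ has $d_v\le\alpha$ later neighbors in the set. Applying (3) to these neighborhoods bounds the number of triangles by
$$\sum_v(3qd_v^2+6\ell d_v)\le f(3q\alpha+6\ell)=O\big(f\ell+(qf)^{3/2}\big).$$

Now include each edge $e$ independently with probability $\theta_e$. The expected number of triangles is $\sum_\tau\prod_{e\in\tau}\theta_e$. Moreover $\mathbb Ef\le B$ and $\mathbb Ef^{3/2}\le(B^2+B)^{3/4}$. Item 2 follows. ∎

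### B.2 The Two Cases

*Proof of Lemma 2.* Fix the colors. We have $\rho^{2t}\le\exp(2\delta\gamma\sum_\tau Y_\tau)$. Write $\sum_\tau Y_\tau=\sum_{yz\in E_3}c_{yz}X_{yz}$, where $c_{yz}$ is the sum of $X_{xy}X_{xz}$ over the free triangles $xyz$. Averaging over $X^3$ and using $|2\delta|\le1$ gives
$$\mathbb E\rho^{2t}\le\mathbb E\exp\Big(\frac{\gamma^2}2\sum_{yz}c_{yz}^2\Big).$$

Fix $X^2$ as well. For $y\in V_2$ we have $(c_{yz})_z=N_y\xi_y$, where the sign vectors $\xi_y=(X_{xy})_x$ are independent. The matrix $N_y$ has one entry $\pm1$ for each free triangle on $y$, and at most $h_E$ nonzero entries in any row or column. Its singular values $\lambda_k$ are therefore at most $h_E$, and $\gamma h_E\le\frac12$ by (1). With $\zeta$ a standard Gaussian vector,
$$\mathbb E e^{\frac{\gamma^2}2\|N_y\xi_y\|^2}=\mathbb E e^{\gamma\langle\zeta,N_y\xi_y\rangle}\le\mathbb E e^{\frac{\gamma^2}2\|N_y^{\top}\zeta\|^2}=\prod_k(1-\gamma^2\lambda_k^2)^{-1/2}\le e^{\gamma^2\|N_y\|_F^2}.$$
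Multiplying over $y$ gives $\mathbb E\rho^{2t}\le e^{\gamma^2|\mathcal T|}=e^{O(t/s)}=1+o(1)$.

The total mass of $\mu_\delta$ is $\mathbb E\rho^t$, which is at least $(\mathbb E\rho)^t=1$ by Jensen's inequality. The upper bound on the mass and the bound for events follow from Cauchy–Schwarz. ∎

*Proof of Lemma 3.* Let $\phi$ be the fraction of triangles of $H$ that are free, and let $\bar Y$ be the average of $Y_\tau$. Given $p$, the variable $\phi$ has mean at least $1/64$ and variance at most $3h_V/|\mathcal T|=o(1)$. Also $\mathbb E\bar Y^2\le1/|\mathcal T|$, since the $Y_\tau$ are orthogonal. By Lemma 2 we may assume that $\phi\ge1/65$ and $\bar Y=o(1)$.

Fix such signs and colors, so that the $\tau_i$ are independent with law (2). Then $Y_{\tau_i}=\pm1$ with probability $\frac12(1\pm\delta)\phi+o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ we have $a=(\phi+o(1))t$, and $\frac12(1+\delta+o(1))a$ indices have $Y_{\tau_i}=1$.

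The expected number of pairs with $\tau_i=\tau_j$ is $O(t/s)=o(1)$. A triangle of kept edges has only free vertices, so all its edges come from planted triangles. If it is not itself planted, its edges come from three different ones. The expected number of such triangles is at most $|\mathcal T|(3\gamma h_E)^3=O(t^2/s^2)=o(1)$.

Hence, with probability $1-o(1)$, $T(G)$ is exactly twice the number of indices with $Y_{\tau_i}=1$. This gives the claims on $T(G)$.

Finally, the number of planted triangles on a vertex is binomial with mean at most $3\gamma h_V=O(1)$. It exceeds $\log s$ with probability $s^{-\Omega(\log\log s)}$. A union bound over the $3n$ vertices completes the proof. ∎

### B.3 What the Memory Reveals

*Proof of Lemma 4.* Fix $U$, and let $R$ be the set of edges contained in $U$. For $e\in R$, the bias $b_e$ is the conditional mean given $\sigma$ and the signs $X_{\bar R}$ outside $R$. By Pinsker's inequality and the independence of the signs, with information measured in bits,
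$$\sum_{e\in R}\mathbb E_X b_e^2\le2\sum_{e\in R}I(X_e;\sigma\mid X_{\bar R})\le2\,I(X_R;\sigma\mid X_{\bar R})\le2S.$$
Now let $U$ be random. The bias $b_e$ depends on $U$ only through $U\setminus e$. It is therefore independent of the event $e\subseteq U$, which has probability at least $1/16$. Thus $\sum_e\mathbb E b_e^2\le16\,\mathbb E\sum_{e\subseteq U}b_e^2\le32S$. ∎

*Proof of Lemma 5.* Given $\omega$, the objects $X^1$, $X^2$ and $(X^3,p,U_3)$ are independent, and $X^3$ is uniform. Call a vertex of $V_2\cup V_3$ *available* if it is not in $U_1\cup U_2$. An edge of $E_3$ is available if both its endpoints are. Given $\omega$ and $p$, the set $U_3$ contains each available vertex independently with probability $p$.

**The event $\mathcal E$.** For $e\in E_1\cup E_2$, put $\theta_e=\mathbb E[b_e^2\mid\omega]$. For an available edge $g\in E_3$, put $\theta_g(p)=\mathbb E[b_g^2\mid\omega,p]$ and $\theta_g=\theta_g(\frac14)$. For the other edges of $E_3$, put $\theta_g=0$. Enlarging $U_3$ coarsens the conditioning in $b_g$, so $\theta_g(p)$ is nonincreasing in $p$.

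Apply Lemma 4 to $E_1$, to $E_2$ given $\sigma_1$, and to $E_3$ given $\omega$. This yields
$$\mathbb E\sum_{e\in E_1\cup E_2}\theta_e\le64S,\qquad\sum_{g\in E_3}\theta_g\le32S\ \text{ for every }\omega.\tag{4}$$
Let $B=\sqrt\eta\,s/\log s$, and let $\mathcal E$ be the event $\sum_{e\in E_1\cup E_2}\theta_e\le B$. By Markov's inequality, $\Pr[\mathcal E]\ge1-64\sqrt\eta$.

From now on fix $\omega\in\mathcal E$. All the $\theta_e$ together sum to at most $2B$, so Lemma 1 gives
$$\Lambda:=\sum_\tau\prod_{e\in\tau}\theta_e=O(\sqrt\eta\,s).$$
By conditional independence, $\mathbb E[\sum_\tau\beta_\tau^2\mid\omega]\le\Lambda$. This proves the first estimate.

**Setup for the second estimate.** Fix $X^1$ and $X^2$ too. Write a triangle as $\tau=xyz$ with $x\in V_1$, $y\in V_2$, $z\in V_3$, and let $g=g(\tau)=yz$. Put $a_\tau=b_{xy}b_{xz}$ if $x$ is free and $g$ is available, and $a_\tau=0$ otherwise. These numbers are now constants, and
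$$\beta_\tau=a_\tau\,b_g\,\mathbf 1[g\cap U_3=\emptyset].$$
Below we consider only triangles for which $g$ is available. We expand $(\sum_\tau\beta_\tau)^2$ over ordered pairs $\tau,\tau'$, writing $g'=g(\tau')$.

Since $\beta_\tau\beta_{\tau'}\le\frac12(\beta_\tau^2+\beta_{\tau'}^2)$, the pairs in which $g$ and $g'$ share a vertex contribute at most
$$2h_V\sum_\tau\beta_\tau^2.\tag{5}$$

For the other pairs we need more notation. For a set $U$ of available vertices, let $\mathcal F(U)$ be generated by $\sigma_3$ and the signs of the edges of $E_3$ not contained in $U$. Put $m_g(U)=\mathbb E[X_g\mid\mathcal F(U)]$, so that $b_g=m_g(U_3\cup g)$.

Let $g,g'$ be disjoint, fix $U_3=U$ disjoint from both, and put $U^+=U\cup g\cup g'$. The difference $d_{g,g'}=m_g(U\cup g)-m_g(U^+)$ has conditional mean zero given $\mathcal F(U^+)$. The cross terms therefore vanish, and
$$\mathbb E_{X^3}[b_gb_{g'}]=\mathbb E_{X^3}\big[m_g(U^+)\,m_{g'}(U^+)\big]+\mathbb E_{X^3}\big[d_{g,g'}\,d_{g',g}\big].\tag{6}$$
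We bound the total contribution of each term separately.

**The first term of (6).** Let $\alpha_g=\sum_{\tau:g(\tau)=g}a_\tau$. Given $p$, the probability of $U$ is $(\frac{1-p}p)^4$ times that of $U^+$. So the contribution equals
$$\Big(\frac{1-p}p\Big)^4\,\mathbb E\sum_{g,g'\text{ disjoint}}u_gu_{g'},\qquad\text{where }u_g=\alpha_g\,m_g(U_3)\,\mathbf 1[g\subseteq U_3].$$
By inclusion–exclusion,
$$\sum_{g,g'\text{ disjoint}}u_gu_{g'}=\Big(\sum_gu_g\Big)^2-\sum_v\Big(\sum_{g\ni v}u_g\Big)^2+\sum_gu_g^2.$$
Given $U_3$, the sum $\sum_gu_g$ is a conditional expectation of $\sum_{g\subseteq U_3}\alpha_gX_g$. Its second moment is thus at most $\sum_g\alpha_g^2$. Also $u_g^2\le\alpha_g^2$ and $(1-p)/p\le3$. The contribution is therefore at most
$$162\sum_g\alpha_g^2\le162\,h_E\sum_\tau a_\tau^2.\tag{7}$$

**The second term of (6).** Apply $AB\le\frac12(A^2+B^2)$ to $a_\tau d_{g,g'}$ and $a_{\tau'}d_{g',g}$. By symmetry, the contribution is at most
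$$\sum_\tau a_\tau^2\sum_{\tau':\,g'\cap g=\emptyset}\mathbb E\big[\mathbf 1[(g\cup g')\cap U_3=\emptyset]\,d_{g,g'}^2\big].$$
Fix $g$, and let $\psi(U)=\mathbb E_{X^3}[m_g(U\cup g)^2]$. This function is nonincreasing in $U$. For $g'=y'z'$,
$$\mathbb E_{X^3}d_{g,g'}^2=\psi(U)-\psi(U\cup g')=\big[\psi(U)-\psi(U\cup\{y'\})\big]+\big[\psi(U\cup\{y'\})-\psi(U\cup g')\big].$$

For an available vertex $v$, define
$$I_v(p)=\mathbb E\big[\psi(U_3\setminus\{v\})-\psi(U_3\cup\{v\})\ \big|\ p\big]\ge0.$$
Given $p$, and restricted to the event $g'\cap U_3=\emptyset$, the first bracket has expectation at most $I_{y'}(p)$. The second has expectation at most $3I_{z'}(p)$, because adding $y'$ to $U$ divides its probability by at most $3$.

Each vertex lies in at most $h_V$ triangles, so the sum over $\tau'$ is at most $3h_V\sum_vI_v(p)$. Differentiating the product measure gives $\sum_vI_v(p)=-\theta_g'(p)$. Averaging over $p\in[\frac14,\frac12]$, the contribution is at most
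$$12\,h_V\sum_\tau a_\tau^2\,\theta_{g(\tau)}.\tag{8}$$

**Conclusion.** Now average over $X^1$ and $X^2$. We have $\mathbb E[a_\tau^2\mid\omega]\le\theta_{xy}\theta_{xz}$ and $\sum_\tau\theta_{xy}\le h_EB$. Adding (5), (7) and (8) gives
$$\gamma^2\,\mathbb E\Big[\Big(\sum_\tau\beta_\tau\Big)^2\Big|\,\omega\Big]\le14(\gamma h_V)(\gamma\Lambda)+162(\gamma h_E)^2B,$$
which is $O(\sqrt\eta)$ by (1). ∎

### B.4 Indistinguishability

*Proof of Proposition 6.* By Lemma 2, the complement of $\mathcal E$ has $\mu_\delta$-measure $O(\eta^{1/4})$. It therefore suffices to bound, uniformly for $|\delta|\le\frac12$,
$$\frac{d}{d\delta}\mu_\delta(F\mathbf 1_{\mathcal E})=\sum_{i=1}^t\mathbb E\big[F\mathbf 1_{\mathcal E}W^{(i)}Y_{\tau_i}\big],\qquad W^{(i)}=\prod_{j\ne i}(1+\delta Y_{\tau_j}).\tag{9}$$

Fix $i$. Condition on the three states, the colors and all planted triangles, and assume that $\tau_i$ is free. Call an edge of $\tau_i$ *shared* if it lies in some $\tau_j$ with $j\ne i$. Condition also on all signs outside the sets $R_e$ of the unshared edges $e\in\tau_i$.

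Each such $R_e$ consists of kept edges, and its only free edge is $e$. So $F\mathbf 1_{\mathcal E}W^{(i)}$ is now determined. The three edges of $\tau_i$ lie in different classes $E_j$, whose signs are conditionally independent. Hence in (9) we may replace $Y_{\tau_i}$ by
$$\hat Y_i=\prod_{e\in\tau_i\text{ unshared}}b_e\prod_{e\in\tau_i\text{ shared}}X_e,$$
with $\hat Y_i=0$ if $\tau_i$ is not free. We write $\hat Y_i=\beta_{\tau_i}+(\hat Y_i-\beta_{\tau_i})$ and bound the two parts.

**The main part.** Put $\varphi(\tau)=\beta_\tau/(1+\delta Y_\tau)$. The main part of (9) is $\mathbb E[F\mathbf 1_{\mathcal E}W_\delta\sum_i\varphi(\tau_i)]$.

The function $\varphi$ and the event $\mathcal E$ are determined by the signs and colors. Under the law (2), $t$ times the mean of $\varphi$ is $\gamma\sum_\tau\beta_\tau/\rho$, and $t$ times its second moment is at most $4\gamma\sum_\tau\beta_\tau^2$. The main part is thus at most
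$$2\,\mathbb E\Big[\rho^t\,\mathbf 1_{\mathcal E}\Big(\gamma\Big|\sum_\tau\beta_\tau\Big|+\Big(\gamma\sum_\tau\beta_\tau^2\Big)^{1/2}\Big)\Big]$$
in absolute value. By Cauchy–Schwarz and Lemmas 2 and 5, this is $O(\eta^{1/4})$.

**Shared edges.** The difference $|\hat Y_i-\beta_{\tau_i}|$ is zero if $\tau_i$ has no shared edge. It is at most $\sum_{f\in\tau_i}b_f^2$ if exactly one edge is shared, and it is always at most $2$.

Fix the signs, the colors and $\tau_i$. The weight $W^{(i)}$ has mean $\rho^{t-1}\le2\rho^t$, and after normalization the other $\tau_j$ are independent with law (2). Some edge of $\tau_i$ is then shared with probability at most $9\gamma h_E$. Two edges are shared only if some $\tau_j$ equals $\tau_i$ or two different $\tau_j$ supply them. This has probability at most $3\gamma+27(\gamma h_E)^2$.

Let $Z=\sum_{f\text{ free}}b_f^2$. Summing over $i$, the total error is
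$$O\Big((\gamma h_E)^2\,\mathbb E[\rho^tZ]+t\gamma+t(\gamma h_E)^2\Big).$$
By (4) we have $\mathbb EZ\le96S$, and always $Z\le|E|$. So $\mathbb EZ^2=O(s^2t^{2/3})$, and Lemma 2 gives $\mathbb E[\rho^tZ]=O(st^{1/3})$. By (1), the error is $O(t/s)=o(1)$. ∎

### B.5 Proof of Theorem 1

**One copy.** Suppose that an algorithm with at most $\eta s/\log s$ bits is $\frac14$-accurate on those streams of Section 4.1 that have at least $t/200$ final triangles and at most $\log s$ on each vertex. Let $F$ indicate that its output is at least $a$.

For each fixing of the algorithm's coins, $F$ satisfies the hypothesis of Proposition 6. On the other hand, average over the coins and apply Lemmas 2 and 3. Since $\frac34\cdot\frac32>1>\frac54\cdot\frac12$, we obtain $\mu_{1/2}(F)\ge\frac23-o(1)$ and $\mu_{-1/2}(F)\le\frac13+o(1)$.

This is a contradiction for a small constant $\eta$ and all large $s$. So $\Omega(s/\log s)$ bits are needed.

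**Choice of parameters.** Let $s^*$ be the minimum in the theorem, let $\lambda=\log L$, and put $s=s^*/\lambda^7\le L$. We may assume that $s$ exceeds any fixed constant, since otherwise the claimed bound is below one bit. Put
$$t=\min\Big\{\big\lceil\max\{200T,\lambda^4\}\big\rceil,\ \lfloor s/\log s\rfloor\Big\},\qquad k=\lceil200T/t\rceil.$$
Then $\log^4s\le t\le s/\log s$ and $kt=O(T\lambda^4)$.

Apply every update of the hard stream to $k$ disjoint copies of the vertex set. An estimate for the result, divided by $k$, is an estimate for one copy. If one copy meets the promise above, the result has at least $T$ triangles and at most $\log L$ on each vertex. It closes $O(kst)=O(C/\lambda^3)$ triangles.

Its length is $O(kst^{2/3})=O(sT\lambda^4/t^{1/3})$. There are two cases.

- If $t\ge T$, the length is $O(sT^{2/3}\lambda^4)=O(L/\lambda^3)$.
- Otherwise $t=\lfloor s/\log s\rfloor$, and the length is $O(s^{2/3}T\lambda^{13/3})=O(L/\lambda^{1/3})$.

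In both cases the length is $o(L)$. Prepend the insertion of a fixed matching with $(1-o(1))L$ edges on new vertices, keeping the total length at most $L$. The inserted graph is fixed, so a predictor carries no information about the random choices. The algorithm needs $\Omega(s/\log s)=\Omega(s^*/\lambda^8)$ bits. ∎

### B.6 The Algorithms

*Proof of Theorem 2.* Call the vertex opposite the most recently inserted edge of a triangle its *center*. At all times, the records are exactly the current triangles whose center is sampled.

Let $T_v\le\Delta$ count the triangles of $G$ with center $v$. The output has mean $T(G)$. It is exact if $\pi=1$. Otherwise its variance is at most
$$\sum_vT_v^2/\pi\le\Delta\,T(G)/\pi\le\varepsilon^2T(G)^2/10.$$
By Chebyshev's inequality, it fails with probability at most $1/10$.

Over the whole stream, the expected number of edges ever stored is at most $2\pi L$, and that of records ever created is at most $\pi C$. With probability at least $9/10$, neither exceeds $20$ times its bound. At any time, each record is determined by a pair of stored edges. This gives the memory bound. ∎

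*Proof of Theorem 3.* At most $2L/K\le\varepsilon T/(2\Delta)$ vertices are removed from $\Gamma$. They lie in at most $\varepsilon T/2$ triangles of $G$. All four rates are at most $1$ because $T\ge JK$. Whether an edge must be stored can be decided from the predictor and the hash functions with $O(\log L)$ bits.

**Memory.** There are at most $LD/3$ light triangles. The expected numbers of edges of the three kinds are at most
$$\pi_0LD,\qquad L\,\pi_1^2\,\pi_3D,\qquad 2L\,\pi_1\pi_2\,\pi_3K.$$
Each is $O(JK^{3/5}L/T)=O(JK^{8/5})$. By Markov's inequality, a large constant multiple of this bound holds with probability at least $9/10$.

**Accuracy.** Every triangle of $G\cap\Gamma'$ with nonzero weight has all three edges stored. Each weight has mean $1$, since $\pi_1^2\pi_2=1/K$. The total weight of the light triangles has variance at most $\Delta T(G)/\pi_0=\Delta T\,T(G)/J$.

For heavy triangles there are two kinds of pairs.

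- Each triangle shares a vertex with at most $3\Delta$ triangles, including itself. For such a pair, the product of the weights has mean at most $K(1+\frac1{\pi_3D})=K+T/J\le2T/J$.
- Two vertex-disjoint triangles whose bases have $r$ common guides have covariance at most $r/(\pi_3D^2)$. A vertex has at most $K$ neighbors, so it is a guide for the bases of at most $K\Delta$ triangles of $G$. For a fixed triangle, these covariances sum to at most $K\Delta/(\pi_3D)=\Delta T/J$.

The total weight of the heavy triangles thus has variance at most $7\Delta T\,T(G)/J$. For $c_0$ large, both totals are within $\varepsilon T(G)/4$ of their means with probability at least $9/10$. ∎

*Proof of Corollary 4.* If $T\le L^{3/5}$, then $L/T^{2/3}\le(L/T)^{3/2}$. If $C\le L^{3/2}/\sqrt T$, then $C/T\le(L/T)^{3/2}$. In either case the minimum in Theorem 1 is $\min\{C/T,L/T^{2/3}\}$. It is attained, up to polylogarithmic factors, by Theorem 2 or by the sketch of Section 3.2.

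Otherwise the minimum is $(L/T)^{3/2}$. Since $T>L^{3/5}$, we have $T\ge JK$ for large $L$, and the upper bounds follow from Theorems 2 and 3. ∎
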